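# What Must an Analyst Disclose When Users Rate Different Items?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can learn a user's tastes without learning her gender or politics, provided it first tells her something about its model. If everyone rates the same items, one bias per item is known to suffice. If the private attribute also affects which items are rated, the known remedy is to discard ratings by sub-sampling. Can the recommender win those ratings back by disclosing its latent item profiles? We determine the asymptotic minimax risk, over all perfectly private protocols, when any given set of profiles is disclosed exactly and the rest inexactly. For unrestricted user profiles the tradeoff is *all or nothing*: no finite number of bits improves on sub-sampling to first order, while exact disclosure can improve on it by an arbitrarily large factor. In dimension at least two, an item-by-item disclosure that is always within a constant factor of optimal must reveal every latent profile. For bounded user profiles, finite precision yields a third, intermediate risk, which we also determine. In the simplest instance, the three efficiencies are the minimum, the harmonic mean and the arithmetic mean of the rating probabilities.

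## 1 Introduction

Ratings reveal private attributes in two ways: through the scores a user gives, and through the items she chooses to score [1, 2]. Ioannidis et al. [1] studied how an *analyst*, who owns a matrix factorization model, can help a user close both channels while giving away as little of that model as possible. In their midpoint protocol with sub-sampling (MPSS), the user subtracts her group's bias from each rating. She then drops ratings at random, until each item is reported at the rate of the group that rates it least. The analyst never discloses the latent item profiles, which make up most of its model.

To see what this may cost, suppose that one group mostly watches westerns, the other mostly watches musicals, and both genres are equally informative about taste. Sub-sampling discards almost everything. A user who knew the item profiles could instead estimate her own taste and add enough noise to make her error distribution match the other group's. She would lose almost nothing. We therefore ask: *how much of the latent model must the analyst give up to recover the accuracy lost to sub-sampling?*

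Our contributions are as follows.

- We determine the optimal risk when a set $E$ of item profiles is disclosed exactly and the others inexactly (Section 5). The lower bound holds at every catalog size and for every obfuscation scheme. For $E=\emptyset$, it shows that MPSS is asymptotically optimal without the structural restrictions of [1], even against protocols that disclose arbitrarily many bits.
- We show that the minimal item-by-item disclosure for maximal accuracy is the entire latent profile (Section 5). This holds even for items that all groups rate equally often.
- For bounded user profiles, we determine the optimal risk under no, inexact and exact disclosure (Section 6). The middle case requires a new protocol, which turns an approximate match between the groups' output distributions into an exact one.

As far as we know, these are the first optimality results for partial feedback that leave the user's message unrestricted.

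## 2 Related Work

**Rating Obfuscation.** The closest work is [1], whose model we adopt. Its Theorem 2 proves MPSS optimal within a class of protocols. These name a subset of the rated items, chosen without looking at the ratings, and satisfy a condition called positive-negative independence. Our improved protocols lie outside that class. Local estimation from fully disclosed profiles is also discussed in [1], for complete feedback, where it brings no gain. Adding and suppressing ratings are studied under other privacy criteria in [2, 3].

**Common Garblings.** Our privacy requirement has the form of equalized odds [4]: the output must be a garbling of every group's data. Gaussian linear experiments are ordered by their information matrices [5]. Kolchinsky [6] recently showed that Gaussian sources have a Gaussian common garbling of maximal mutual information, computed by a convex program. With all profiles disclosed and deterministic rated sets, our formula is the squared-error counterpart of his, and we claim little novelty there. Our concern is a user who does not know the experiment she must garble, and whose data are randomly erased.

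**Cryptographic Protocols.** Benhamouda and Joye [7] let a user compute her profile without learning the item profiles, using interaction and computational assumptions. Our setting is information-theoretic, with one message in each direction.

**Techniques.** Our lower bounds combine the van Trees inequality [8] with conditional expectations of scores, as in [9]. They also average over translations, in the spirit of the Hunt–Stein theorem. The protocol of Section 6 uses Le Cam's one-step estimation and Horvitz–Thompson weights [10]. Exact sampling through unbiased estimates is familiar from Bernoulli factories [11], and inversion of erasure noise from population recovery [12].

## 3 Technical Background

### 3.1 Ratings and Partial Feedback

There are $n$ items, with latent profiles $v_j\in\mathbb R^d$ forming the rows of the *catalog* $V$. A user has a private type $k\in[K]$, where $K\ge2$, and a profile $x\in\mathcal X\subseteq\mathbb R^d$. Her ratings are
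$$r_j=\langle v_j,x\rangle+b_j^k+z_j,\qquad z_j\ \text{i.i.d. } N(0,1).$$
She observes them only on a random set $S$, independent of $z$, which contains each item $j$ independently with probability $p_j^k$. We treat the biases and rating probabilities as public. The user can then subtract $b_j^k$, so we set it to zero.

Let $q_j=\min_kp_j^k$. MPSS keeps each $j\in S$ with probability $q_j/p_j^k$, and releases the resulting set $S_R$ with its ratings. We call items with $q_j=1$ *anchors*. They keep the risk finite in the rare event that little else is rated.

For asymptotic statements we fix $d$, $K$ and $c>0$, and call a catalog *regular* if
$$\|v_j\|\le1/c,\qquad q_j\ge c,\qquad V^TV\succeq cnI,\qquad \sum_{j:\,q_j=1}v_jv_j^T\succeq cI .$$

### 3.2 Matrix Notation

We write $A[w]=w^TAw$, denote the pseudoinverse by $A^+$, and set $\operatorname{tr}A^{-1}=\infty$ for singular $A$. We use the matrix Chernoff bound [13] in the following form. If $X_j\succeq0$ are independent $d\times d$ matrices, $N=\sum_j\mathbb EX_j$, and $X_j\preceq\kappa N$, then for $0<\delta<1$,
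$$\mathbb P\Big(\sum_jX_j\not\succeq(1-\delta)N\Big)\le d\,e^{-\delta^2/(2\kappa)}.\tag{1}$$
Deterministic summands are exempt from the condition $X_j\preceq\kappa N$, since they can be split into small pieces.

## 4 Modeling Disclosure Tradeoffs

### 4.1 A Learning Protocol

As in [1], a protocol has three components. The analyst sends a **disclosure** $\ell$, which we allow to be a randomized function of the whole catalog. The user replies with $y$, drawn from an **obfuscation scheme** $Q_\ell(\cdot\mid k,S,r_S)$. The analyst then applies an **estimator** $\hat x(\ell,y,V)$. Messages lie in arbitrary standard Borel spaces, so the user may forge ratings, combine them, or withhold the names of items.

### 4.2 Privacy, Accuracy, and Disclosure Extent

**Definition 1.** A protocol is *privacy preserving* if, for every catalog on which it is defined and every $x\in\mathcal X$, the law of $(\ell,y)$ does not depend on $k$. Its *risk* is $R(V)=\sup_{x\in\mathcal X}\mathbb E\|\hat x-x\|^2$.

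To describe the extent of a disclosure, split the items into an *exposed* set $E$ and a *hidden* set $H$. Fix the profiles in $E$. Let each $v_j$, $j\in H$, range over an affine subspace $U_j\subseteq\mathbb R^d$ of dimension at least one. Give the resulting space $\mathcal U$ of catalogs its Lebesgue measure, and let $\Omega\subseteq\mathcal U$ be measurable.

**Definition 2.** A disclosure is *inexact on $H$* (over $\Omega$) if the laws of $\ell$, for $V\in\Omega$, have jointly measurable densities $\lambda(\ell\mid V)$ with respect to a single $\sigma$-finite measure $\nu$.

Such a disclosure may contain the exact profiles in $E$, together with any one of the following:

- any finite bit string computed from $V$;
- the hidden profiles plus arbitrarily small Gaussian noise;
- all but one coordinate of each hidden profile (take each $U_j$ to be a line).

Our lower bounds for inexact disclosures hold for almost every $V\in\Omega$. This qualification is necessary, since any one catalog can be hard-wired into the user's program.

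## 5 An Optimal Protocol

In this section $\mathcal X=\mathbb R^d$, as in [1]. Define
$$G=\sum_{j\in H}q_jv_jv_j^T,\qquad A_k=\sum_{j\in E}p_j^kv_jv_j^T,$$
$$\Phi_E(V)=\min\big\{\operatorname{tr}(G+A)^{-1}:\ 0\preceq A\preceq A_k\ \text{for all }k\big\}.\tag{2}$$
Thus the types are equalized item by item on $H$, but only in aggregate on $E$. The following protocol implements this idea.

> **Algorithm 1: Midpoint Protocol with Matching (MPM)**
>
> **Parameters.** A set $E$, a matrix $A$ feasible in (2), and $\delta\in(0,1)$. Put $B=(1-\delta)A$.
>
> **Disclosure.** The profiles $v_j$, $j\in E$, and the matrix $A$.
>
> **Obfuscation scheme.**
> 1. Apply MPSS to $S\cap H$, and release $(S_R,r_{S_R})$.
> 2. Set $S^k=S$, and draw an independent dummy set $S^l$ from the law of each other type $l$. Put $\hat A_l=\sum_{j\in S^l\cap E}v_jv_j^T$.
> 3. If $\hat A_l\succeq B$ for all $l$, release $\zeta=B\hat A_k^+\sum_{j\in S\cap E}v_jr_j+N(0,\,B-B\hat A_k^+B)$. Otherwise release the ratings of the anchors in $E$.
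>
> **Estimator.** Put $\hat G=\sum_{j\in S_R}v_jv_j^T$. If $\zeta$ was released and $\hat G+A\succeq(1-\delta)(G+A)$, return $(\hat G+B)^{-1}\big(\zeta+\sum_{j\in S_R}v_jr_j\big)$. Otherwise use least squares on the anchors.

Let $R_0$ be the risk of least squares on the anchors. Let $\kappa\ge 0$ be the least number such that $v_jv_j^T\preceq\kappa A_k$ whenever $j\in E$ and $0<p_j^k<1$, and $v_jv_j^T\preceq\kappa(G+A)$ whenever $j\in H$ and $0<q_j<1$.

**Theorem 1.** *Let $\mathcal X=\mathbb R^d$.*

1. *MPM is privacy preserving. If $G+A\succ0$ and $R_0<\infty$, then*
$$R(V)\le(1-\delta)^{-2}\operatorname{tr}(G+A)^{-1}+(K+1)\,d\,e^{-\delta^2/(2\kappa)}R_0.\tag{3}$$
2. *Every privacy-preserving protocol whose disclosure is inexact on $H$ satisfies $R(V)\ge\Phi_E(V)$ for almost every $V$.*
3. *Let $d\ge2$, and consider an item-by-item disclosure $\ell_j=L(v_j,p_j)$. Suppose $L(v,p)=L(v',p)$ for distinct nonzero $v,v'$ and some nonzero $p\in[0,1]^K$. Then there is a sequence of catalogs on which MPM with $E=[n]$ has risk $O(1/n)$, while every protocol that uses $L$ and is privacy preserving on all catalogs has risk bounded away from zero.*

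The first two statements match. Fix a countable dense subset of the feasible set in (2), a set which depends only on the exposed profiles. The analyst names its first element within a factor $1+1/n$ of optimal, so the disclosure is inexact on $H$. Suppose the catalog is regular, and either $E=\emptyset$ or $\sum_{j\in E}v_jv_j^T\succeq cnI$. Taking $A=\sum_{j\in E}q_jv_jv_j^T$ in (2) shows $\Phi_E\le\Phi_\emptyset$. Hence $\Phi_E=\Theta(1/n)$ and $\kappa=O(1/n)$. With $\delta$ a large multiple of $\sqrt{\log n/n}$, MPM has risk
$$\big(1+O(\sqrt{\log n/n})\big)\,\Phi_E(V).$$

For $E=\emptyset$, MPM releases exactly what MPSS does. So to first order, a million digits of every profile are worth no more than none. Exposing a few items is not enough either. On regular catalogs, $A\preceq\sum_{j\in E}v_jv_j^T$ gives
$$\Phi_E\ge\frac{\Phi_\emptyset}{1+|E|/(c^4n)}.$$
A constant-factor gain therefore requires exposing a constant fraction of the catalog.

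For $E=[n]$, the choice $A=(\sum_kA_k^{-1})^{-1}$ gives $\Phi_{[n]}\le\sum_k\operatorname{tr}A_k^{-1}$. To first order, $\operatorname{tr}A_k^{-1}$ is the risk of type $k$ without privacy. Full disclosure thus brings the risk within a factor $K$ of the worst type's non-private risk. Section 7 shows that $\Phi_\emptyset/\Phi_{[n]}$ is unbounded.

### 5.1 Proof of Theorem 1

**Privacy.** Step 1 reports each $j\in H$ independently with probability $q_j$, whatever the type, and is independent of Steps 2 and 3. The law of $(S^1,\dots,S^K)$ does not depend on $k$, so neither does the probability that the test in Step 3 succeeds.

On success, $B\preceq\hat A_k$ implies $B\hat A_k^+\hat A_k=B$ and $B\hat A_k^+B\preceq B$. Given the sets, $\sum_{j\in S\cap E}v_jr_j\sim N(\hat A_kx,\hat A_k)$, so $\zeta\sim N(Bx,B)$. On failure, the anchor ratings also have a law independent of $k$.

**Accuracy of MPM.** By (1), the estimator falls back on the anchors with probability at most $(K+1)de^{-\delta^2/(2\kappa)}$. This event is independent of the noise. Otherwise, given the sets, the estimate is unbiased with covariance $(\hat G+B)^{-1}$, and $\hat G+B\succeq(1-\delta)^2(G+A)$. This proves (3).

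**Maximal Accuracy.** Fix an obfuscation scheme $Q$. For $(x,\theta)\in\mathbb R^d\times\mathbb R^H$, let $P^k_{x,\theta}$ be the law of $y$ under type $k$ when
$$r_j=\langle v_j,x\rangle+z_j\quad(j\in E),\qquad r_j=\theta_j+z_j\quad(j\in H).$$
The actual model has $\theta=V_Hx$. Call $Q$ *robust* if $P^k_{x,\theta}$ is independent of $k$ for all $(x,\theta)$.

**Lemma 1.** *If a privacy-preserving protocol is inexact on $H$, then for almost every $V$, the scheme $Q_\ell$ is robust with probability one.*

*Proof.* The $P^k_{x,\theta}$-probability of any event is a Gaussian smoothing of a bounded function, and hence real analytic in $(x,\theta)$. Let $\Omega_\ell=\{V:\lambda(\ell\mid V)>0\}$. Apply privacy at rational $x\in\mathcal X$ and on a countable generating algebra of events. By Fubini's theorem and analyticity, for $\nu$-almost every $\ell$ and almost every $V\in\Omega_\ell$, the scheme $Q_\ell$ satisfies $P^k_{x,V_Hx}=P^1_{x,V_Hx}$ for all $k$ and $x$.

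The values of $\ell$ for which $\Omega_\ell$ is null have probability zero under almost every $V$. For the others, take $x$ such that $\langle\cdot,x\rangle$ is nonconstant on every $U_j$. Then $V\mapsto V_Hx$ is an affine surjection onto $\mathbb R^H$. So $P^k_{x,\theta}=P^1_{x,\theta}$ on a set of $\theta$ of positive measure, and therefore for all $\theta$. Such $x$ are dense. ∎

Let $Q$ be robust and $w=(a,u)\in\mathbb R^d\times\mathbb R^H$. For bounded $f$, the derivative of $\mathbb Ef(y)$ in direction $w$ is $\mathbb E[f(y)s_w(y)]$, where
$$s_w(y)=\mathbb E_k\Big[\sum_{j\in S\cap E}\langle v_j,a\rangle z_j+\sum_{j\in S\cap H}u_jz_j\ \Big|\ y\Big].$$
By robustness, the score $s_w$ is the same for every $k$. Define the Fisher matrix by $J(x,\theta)[w]=\mathbb Es_w^2$. It is measurable in $(x,\theta)$ and in $\ell$, being a supremum of $2\partial_w\mathbb Ef-\mathbb Ef^2$ over countably many $f$. Jensen's inequality gives
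$$0\preceq J(x,\theta)\preceq A_k\oplus\operatorname{diag}(p_j^k)_{j\in H}\qquad\text{for all }k.\tag{4}$$

Let $\mu_\tau$ be the density $\prod_i\tau^{-1}\cos^2(\pi h_i/2\tau)$ on $[-\tau,\tau]^d$, whose Fisher information is $\pi^2\tau^{-2}I$. Let $Wa=(a,V_Ha)$. If $x$ is drawn from a translate of $\mu_\tau$, the van Trees inequality [8] reads
$$\mathbb E\|\hat x-x\|^2\ge\operatorname{tr}\big(W^T\,\mathbb E[J(x,V_Hx)]\,W+\pi^2\tau^{-2}I\big)^{-1},\tag{5}$$
where the inner expectation is over $x$ and $\ell$.

No regularity of $Q_\ell$ is needed here. Let $g$ be the sum of $\sum_{j\in S}v_jz_j$ and the prior's score. For an estimator of finite Bayes risk, integration by parts in $x$ gives $\mathbb E[(\hat x-x)g^T]=I$. Replacing $g$ by $\mathbb E[g\mid x,\ell,y]$ and applying Cauchy–Schwarz yields (5).

A matrix below several diagonal matrices need not lie below their entrywise minimum, so (4) is not enough. The key step is that the stronger bound holds on average over $\theta$. Put $D_k=A_k\oplus\operatorname{diag}(q_j)_{j\in H}$.

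**Lemma 2.** *Let $Q$ be robust, and let $\Theta\subset\mathbb R^H$ be an axis-parallel box with all sides at least $T$. For all $x$, $w$ and $k$,*
$$\frac1{|\Theta|}\int_\Theta J(x,\theta)[w]\,d\theta\le D_k[w]+\frac{C_w}T,$$
*where $C_w$ does not depend on $Q$, $x$ or $\Theta$.*

*Proof.* Fix $x$, and let $r_H=\theta+z_H$ include the unobserved ratings. Under each type, the law of $(S,z_E,y)$ given $r_H$ does not depend on $\theta$. Gaussian convolution is injective on bounded functions. Robustness therefore implies that the law of $y$ given $r_H$ is the same for all types, for almost every $r_H$.

We can thus couple the types. Draw $(r_H,y)$ from their common law. Then, for each type $l$, draw $(S^l,z_E^l)$ from its conditional law given $(r_H,y)$. Only the first draw involves $\theta$, and only through $r_H$. Choose $k(j)$ with $p_j^{k(j)}=q_j$, and put
$$I_j=\mathbf 1\{j\in S^{k(j)}\},\qquad \xi_0=\sum_{j\in S^k\cap E}\langle v_j,a\rangle z_j^k,\qquad \xi=\xi_0+\sum_{j\in H}u_jz_jI_j .$$
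Each coordinate of the score may be computed under a different type. Hence $s_w=\mathbb E[\xi\mid y]$, and $J[w]\le\mathbb E\xi^2$.

The square terms of $\mathbb E\xi^2$ sum to $A_k[a]+\sum_{j\in H}q_ju_j^2=D_k[w]$. For the cross terms, set $g_j(r)=\mathbb E[\xi_0I_j\mid r_H=r]$ and $g_{ij}(r)=\mathbb E[I_iI_j\mid r_H=r]$. These functions do not depend on $\theta$. Moreover $|g_{ij}|\le1$, and $|g_j|\le A_k[a]^{1/2}$ because $\xi_0$ is independent of $r_H$. For $i\ne j$,
$$\mathbb E[\xi_0z_jI_j]=\partial_{\theta_j}\mathbb E\,g_j(\theta+z_H),\qquad \mathbb E[z_iI_iz_jI_j]=\partial_{\theta_j}\mathbb E[z_i\,g_{ij}(\theta+z_H)].$$
Each cross term is thus a partial derivative of a bounded function of $\theta$. Its average over $\Theta$ is at most $2/T$ times that bound. ∎

We now convert this average into a statement about almost every catalog. We may assume $\Omega$ has finite measure. Choose coordinates on each $U_j$, with first axis $e_j$, and choose $x_*$ with $\langle e_j,x_*\rangle\ne0$ for all $j\in H$. Fix $\tau$. For $t\in\mathbb N$, let $x=tx_*+h$ with $h\sim\mu_\tau$, and define
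$$J_t^\ell(V)=\mathbb E_h\,J^\ell(x,V_Hx),\qquad J_t(V)=\int\lambda(\ell\mid V)\,J_t^\ell(V)\,\nu(d\ell).$$
Here $J^\ell$ is the Fisher matrix of $Q_\ell$, set to zero if $Q_\ell$ is not robust.

As $V$ moves uniformly along the axes $e_j$ of a fixed box in $\mathcal U$, the vector $V_Hx$ moves uniformly in a box with sides of order $t$. Lemma 2 therefore gives
$$\limsup_{t\to\infty}\int\omega(V)\,J_t^\ell(V)[w]\,dV\le D_k[w]\int\omega(V)\,dV$$
when $\omega$ is the indicator of a box. By the uniform bound (4), this extends to all nonnegative $\omega\in L^1(\mathcal U)$. Take $\omega=\mathbf 1_\Gamma\,\lambda(\ell\mid\cdot)$ for a measurable $\Gamma\subseteq\Omega$, and integrate over $\ell$. The reverse Fatou lemma gives
$$\limsup_{t\to\infty}\int_\Gamma J_t(V)[w]\,dV\le|\Gamma|\,D_k[w].$$

A subsequence of the bounded sequence $J_t$ converges weakly in $L^2(\Omega)$. By the last display, its limit satisfies $0\preceq J_\infty(V)\preceq D_k$ for all $k$, almost everywhere. By Mazur's lemma, some convex combinations of the $J_t$ converge to $J_\infty$ almost everywhere. The right side of (5) is convex and continuous in the Fisher matrix, so
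$$R(V)\ge\operatorname{tr}\big(W^TJ_\infty(V)W+\pi^2\tau^{-2}I\big)^{-1}\qquad\text{for almost every }V.$$

For such $V$, define
$$A[a]=\sup_u\Big\{J_\infty(V)[(a,u)]-\sum_{j\in H}q_ju_j^2\Big\}.$$
This lies between $0$ and $A_k[a]$ for every $k$. As a finite partial supremum of a quadratic form, it is itself a quadratic form. Hence $A$ is feasible in (2), and taking $u=V_Ha$ shows that $W^TJ_\infty W\preceq G+A$. Consequently,
$$R(V)\ge\min_{A\text{ feasible}}\operatorname{tr}(G+A+\pi^2\tau^{-2}I)^{-1}.$$
Let $\tau\to\infty$ through the integers. The feasible set is compact, so the right side increases to $\Phi_E(V)$. This proves the second statement. The argument used only the marginal probabilities $p_j^k$, so it also holds when items are not rated independently.

**Minimal Disclosure.** Relabel the types so that $p^1>0$. Choose linearly independent $e_1,e_2$, neither of them orthogonal to $v$ or to $v'$. Let $V$ consist of:

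- $m$ copies of the item $(v,p)$;
- $d$ anchors forming an orthonormal basis;
- for each type $k$, $m$ copies of an orthonormal basis of a subspace $T_k$, rated always by type $k$ and never by other types.

Here $T_1=e_1^\perp$, and $T_2=e_2^\perp$ if $p^2>0$. In all other cases $T_k=\mathbb R^d$. With $E=[n]$, every $A_k$ dominates $c'mI$ for some $c'>0$. Taking $A=c'mI$ and $\delta=1/2$ in (3) gives risk $O(1/m)$.

Let $V'$ be obtained by replacing $v$ with $v'$ in the first $m$ items. The two catalogs have the same disclosure. Choose $x$ with $\langle v-v',x\rangle\ne0$. Define $x'=x+\alpha e_1$ by $\langle v',x'\rangle=\langle v,x\rangle$, so that $\alpha\ne0$. If $p^2>0$, define $x''=x'+\beta e_2$ by $\langle v,x''\rangle=\langle v',x'\rangle$; otherwise put $x''=x'$. In both cases $x''\ne x$.

The laws of type 1's data under $(V,x)$ and $(V',x')$ differ only in the anchors. The same holds for type 2 under $(V',x')$ and $(V,x'')$. By privacy, the laws of $y$ under $(V,x)$ and $(V,x'')$ are therefore within total variation $\|x-x'\|+\|x'-x''\|$.

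Scale $x$ so that this is at most $1/2$. The two laws then share mass at least $1/2$, and every estimate satisfies $\|\hat x-x\|^2+\|\hat x-x''\|^2\ge\|x-x''\|^2/2$. Hence $R(V)\ge\|x-x''\|^2/8$ for every $m$. ∎

## 6 Extension to Bounded Profiles

The proof of maximal accuracy uses very large user profiles, which magnify any imprecision in the disclosure. If $\mathcal X$ is bounded, finite precision does help, but only by a limited amount. Define
$$\Psi(V)=\min\Big\{\operatorname{tr}M:\ \sum_j\gamma_jv_j^T=I,\quad \sum_j\frac{\gamma_j\gamma_j^T}{p_j^k}\preceq M\ \text{ for all }k\Big\},\tag{6}$$
where the minimum is over $M$ and $\gamma_1,\dots,\gamma_n\in\mathbb R^d$. Intuitively, all types estimate the same linear statistic $\sum_j\gamma_jr_j$, each reweighting by its own rating probabilities. They then raise their noise to a common level $M$.

**Theorem 2.** *Let $\mathcal X$ be a ball of fixed positive radius about the origin. Uniformly over regular catalogs, as $n\to\infty$:*

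1. *If a protocol is privacy preserving on all catalogs and $\ell$ is independent of $V$, then its risk, averaged over the $2^n$ sign changes of the rows of $V$, is at least $(1-o(1))\Phi_\emptyset(V)$.*
2. *If a privacy-preserving protocol is inexact on $[n]$, then $R(V)\ge(1-O(1/n))\Psi(V)$ for almost every $V$. Some privacy-preserving protocol discloses $O(\log n)$ bits of each profile and has $R(V)\le(1+o(1))\Psi(V)$.*
3. *Every privacy-preserving protocol has $R(V)\ge(1-O(1/n))\Phi_{[n]}(V)$.*

The proof is in Appendix A. MPM attains the first and third bounds. Moreover,
$$\Phi_\emptyset/K\le\Psi\le\Phi_\emptyset.\tag{7}$$
For the upper bound, take $\gamma_j=q_jG^{-1}v_j$ with $H=[n]$. For the lower bound, summing the constraints in (6) gives $K\operatorname{tr}M\ge\sum_j\|\gamma_j\|^2/q_j$, which is at least $\Phi_\emptyset$ by the Gauss–Markov theorem. For a binary attribute, then, finite precision can at best halve the risk of MPSS asymptotically.

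## 7 Evaluation on a Solvable Instance

Take $K=2$, $d=1$ and $|v_j|=1+o(1)$, with one anchor. Half of the other items have rating probabilities $(p,q)$ and half have $(q,p)$, where $p>q>0$. Averaging the two constraints in (6) shows that $\gamma_j\approx v_j/n$ is optimal. The best efficiency $\lim 1/(nR)$, in the senses of Theorems 1 and 2, is as follows.

| Disclosure of latent profiles | $\mathcal X$ bounded | $\mathcal X=\mathbb R$ |
|---|---|---|
| None | $q$ | $q$ |
| Inexact | $2pq/(p+q)$ | $q$ |
| Exact | $(p+q)/2$ | $(p+q)/2$ |

The last row is also the efficiency without privacy. For $p=0.2$ and $q=0.01$, the three values are $0.010$, $0.019$ and $0.105$. In this instance, all the accuracy lost to sub-sampling is the cost of keeping the model proprietary.

## 8 Conclusion

Under complete feedback, the analyst can keep its latent profiles at no cost in accuracy [1]. Under partial feedback it cannot, and (2) and (6) give the cost.

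Our characterization leaves out interactive protocols and exact disclosures of aggregate quantities. The latter can matter. In Section 7, drop the anchor and suppose that $p+q=1$ and $v_j\approx1$. One real number specifies coefficients $\beta_j\approx\pm1$, constant on each half, with $\sum_j\beta_jv_j=0$. Type 1 sends $(S,\sum_{j\in S}\beta_jr_j)$ and type 2 sends $(S^c,-\sum_{j\in S}\beta_jr_j)$, each adding Gaussian noise to reach variance $\sum_j\beta_j^2$. The two messages have the same law. They carry Fisher information about $n(p-q)^2/4$, far above $nq$ when $q$ is small. This construction needs the two types' rated sets to cover the catalog. Whether a few exact aggregates can help on sparse data remains open.

## Appendix A. Proof of Theorem 2

### A.1 Lower Bounds

Fix $\tau$ with $[-\tau,\tau]^d\subseteq\mathcal X$. By regularity, $\pi^2\tau^{-2}I\preceq\eta\sum_jq_jv_jv_j^T$ for some $\eta=O(1/n)$.

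**Arbitrary Disclosure.** Take $E=[n]$, so that robustness is just privacy. By (4), the matrix $(\mathbb EJ+\pi^2\tau^{-2}I)/(1+\eta)$ is feasible in (2). Hence (5) gives $R\ge\Phi_{[n]}/(1+\eta)$.

**Inexact Disclosure.** Take $E=\emptyset$, apply Lemma 1, and regard $J$ as an $n\times n$ matrix. Put
$$P_k=\operatorname{diag}(p_j^k),\qquad J'=\frac{\mathbb EJ+\eta\operatorname{diag}(q_j)}{1+\eta},\qquad F=V^TJ'V.$$
By (4), $0\prec J'\preceq P_k$, and so $J'P_k^{-1}J'\preceq J'$. The columns of $F^{-1}V^TJ'$ are therefore feasible in (6) with $M=F^{-1}$. By (5), $R\ge\operatorname{tr}F^{-1}/(1+\eta)\ge\Psi/(1+\eta)$.

**No Disclosure.** By Lemma 1, $Q_\ell$ is almost surely robust for $E=\emptyset$. Now take $\tau=n^{-1/2}\log n$ and draw $x\sim\mu_\tau$. Let $V_\sigma$ have rows $\sigma_jv_j^T$, with independent uniform signs. Projecting the estimate onto the prior's support makes the loss $O(\log^2n/n)$.

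Replace the mean ratings by $\theta=V_\sigma x+g$, where $g\sim N(0,\beta^2I)$ and $\beta=n^{-1/3}$. Given $x$ and $\sigma$, Pinsker's inequality shows that the law of the ratings changes by $O(\beta^2\sqrt n)=O(n^{-1/6})$ in total variation. The Bayes risk thus changes by $o(1/n)$. Applying van Trees given $(\sigma,g)$, and then Jensen's inequality, bounds the new Bayes risk below by
$$\operatorname{tr}\big(\mathbb E[V_\sigma^TJ(\theta)V_\sigma]+\pi^2\tau^{-2}I\big)^{-1}.$$

Given $(x,\theta,\ell)$, the signs are independent with means $m_j=\tanh(\theta_j\langle v_j,x\rangle/\beta^2)$. These satisfy $\mathbb Em_j^2=O(\tau^2/\beta^2)=o(1)$. By (4), $J_{jj}\le q_j$ and $J\preceq I$, so
$$\mathbb E[V_\sigma^TJV_\sigma\mid x,\theta,\ell]=\sum_jJ_{jj}(1-m_j^2)v_jv_j^T+V_m^TJV_m\preceq\sum_j(q_j+m_j^2)v_jv_j^T.$$
Since $\tau^{-2}=o(n)$, the first statement follows.

### A.2 A Protocol Attaining $\Psi$

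It suffices to construct, for each regular $V$, a scheme that is robust for $E=\emptyset$ and has risk at most $(1+o(1))\Psi(V)$ at $V$. The analyst then discloses $V$ rounded to multiples of $n^{-2}$, and both parties run the protocol designed for the rounded catalog. Robustness gives exact privacy. Rounding changes the law of the ratings by $O(n^{-3/2})$ in total variation, so it changes the risk of an estimate projected onto $\mathcal X$ by $o(1/n)$. We check next that it barely changes $\Psi$.

**Weights.** Program (6) is convex, attains its minimum, and satisfies Slater's condition. At an optimum there are thus multipliers $N_k\succeq0$ with $\sum_kN_k=I$, and a matrix $Z$, such that
$$\Big(\sum_kN_k/p_j^k\Big)\gamma_j=Zv_j.$$
It follows that $c\|Zv_j\|\le\|\gamma_j\|\le\|Zv_j\|$. By (7), $\Psi=\Theta(1/n)$, and
$$c^3n\|Z\|_F^2\le\sum_j\|\gamma_j\|^2\le\Psi .$$
Hence $\|\gamma_j\|=O(1/n)$.

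Rounding $V$, or deleting $2\delta n$ items, therefore changes $\sum_j\gamma_jv_j^T$ by $o(1)$ or $O(\delta)$, respectively. Multiplying the weights by the inverse of this matrix restores feasibility, at the cost of a factor $1+o(1)$ or $1+O(\delta)$.

We now fix a small $\delta$, a large $\Lambda$ and a small $\varepsilon$, in that order. Constants $C_\delta$ do not depend on $\Lambda$ or $\varepsilon$.

**Pilot Estimate.** By random selection and (1), there is a set $P$ of at most $2\delta n$ items with $\sum_{j\in P}v_jv_j^T\succeq(c\delta n/2)I$. The user applies MPSS to $S\cap P$ and releases the result. Both parties compute a least squares estimate from it and project it onto $\mathcal X$, obtaining $\tilde x$. Put $h=\sqrt n(x-\tilde x)$. By (1) and the boundedness of $\mathcal X$, we have $\mathbb E\|h\|^4\le C_\delta$.

From now on $j$ ranges over $[n]\setminus P$. Choose weights feasible in (6) for these items, with $\|\gamma_j\|=O(1/n)$ and $\operatorname{tr}M\le(1+O(\delta))\Psi$.

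**Target Distribution.** We first describe an output law in terms of all the ratings, observed or not. Choose a bounded odd function $\psi$ with $\mathbb E[z\psi(z)]=1$ and $s:=\mathbb E\psi(z)^2\le1+\delta$. A rescaled truncation of the identity will do. Put
$$a_j=\sqrt n\,\gamma_j\,\psi(r_j-\langle v_j,\tilde x\rangle),\qquad c_j^l=(1/p_j^l-1)\,a_ja_j^T,$$
$$X=\sum_ja_j,\qquad C^l=\sum_jc_j^l,\qquad \Delta=sn\Big(M-\sum_j\gamma_j\gamma_j^T\Big)+2\delta I .$$
For all possible ratings, $\|a_j\|\le C_\delta/\sqrt n$.

Identify $\mathbb T=[-\Lambda/2,\Lambda/2)^d$ with a torus. Let $\upsilon$ have a Fejér density on $\mathbb T$, of degree large enough that $\mathbb E\|\upsilon\|^4\le\delta^2$. Let $\varphi(\omega)$, $\omega\in(2\pi/\Lambda)\mathbb Z^d$, be its Fourier coefficients, only finitely many of which are nonzero. For any symmetric $B$, define
$$F_B(y)=\Lambda^{-d}\sum_\omega\varphi(\omega)\,e^{-B[\omega]/2-\mathrm i\langle\omega,y\rangle}.$$
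When $B\succeq0$, this is the density of $\upsilon+N(0,B)$ modulo $\Lambda$.

Let $\chi_0$ be a continuous $[0,1]$-valued function of $K$ symmetric matrices. We require it to equal $1$ if all of them dominate $\delta I$, and to vanish unless all are positive semidefinite. Let $\chi$ be a real trigonometric polynomial in the matrix entries that approximates $\chi_0$ uniformly on a bounded set containing all the arguments below. This set, and hence $\chi$, can be chosen independently of $n$. The target is
$$f(y)=\chi\big((\Delta-C^l)_l\big)\,F_\Delta(y-X).$$

**Obfuscation Scheme.** The function $f(y)$ is a linear combination of products $\prod_je^{\mathrm it_j}$, where
$$t_j=\langle\omega,a_j\rangle+\sum_l\operatorname{tr}(\Xi_lc_j^l)$$
and $(\Xi_l)_l$ is a frequency of $\chi$. The number of terms and their coefficients are bounded in $n$. Given the pilot, $t_j$ depends only on $r_j$.

A user of type $k$ forms $\hat f_k(y)$ by replacing each product with
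$$\prod_{j\in S}\Big(1+\frac{e^{\mathrm it_j}-1}{p_j^k}\Big).\tag{8}$$
Conjugate terms pair up, so $\hat f_k$ is real. Since items enter $S$ independently, the expectation of (8) over $S$ is $\prod_je^{\mathrm it_j}$. Thus, for all ratings,
$$\mathbb E_S\,\hat f_k(y)=f(y).\tag{9}$$

We claim that $\hat f_k$ is nearly a sub-probability density. Put $\hat X=\sum_{j\in S}a_j/p_j^k$ and $\hat C^l=\sum_{j\in S}c_j^l/p_j^k$. We have $t_j=\langle\omega,a_j\rangle+O(1/n)$ and, for $p\ge c$ and small $t$,
$$\log\Big(1+\frac{e^{\mathrm it}-1}p\Big)=\frac{\mathrm it}p+\frac{(1-p)t^2}{2p^2}+O(|t|^3).$$
Therefore, uniformly over all sets $S$ and all ratings, (8) equals
$$\exp\Big(\mathrm i\langle\omega,\hat X\rangle+\mathrm i\sum_l\operatorname{tr}(\Xi_l\hat C^l)+\tfrac12\hat C^k[\omega]\Big)+O(n^{-1/2}).$$
Sum the terms, noting that $F_B$ is bounded for bounded $B$. For $\chi$ close enough to $\chi_0$, and then $n$ large enough, we obtain
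$$\Big|\hat f_k(y)-\chi_0\big((\Delta-\hat C^l)_l\big)\,F_{\Delta-\hat C^k}(y-\hat X)\Big|\le\varepsilon\Lambda^{-d}.\tag{10}$$
We also choose $\chi$ so that replacing it by $\chi_0$ changes $f$ by at most $\varepsilon\Lambda^{-d}$.

The subtracted term in (10) is a sub-probability density, because $\chi_0$ vanishes unless $\Delta-\hat C^k\succeq0$. Hence so is
$$\frac{\hat f_k+\varepsilon\Lambda^{-d}}{1+2\varepsilon}.$$
The user draws $y$ from this density, and sends $y=0$ with the remaining probability. The analyst returns the projection of $\tilde x+y/\sqrt n$ onto $\mathcal X$.

**Privacy.** Condition on the full vector of ratings. The pilot output has a law independent of $k$, and is independent of $S\setminus P$. Given the pilot, (9) shows that $y$ has density $(f+\varepsilon\Lambda^{-d})/(1+2\varepsilon)$, with the remaining mass at $0$. This does not depend on $k$, so the scheme is robust.

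**Accuracy.** Condition on a pilot with $\|h\|\le\Lambda/4$. Then $r_j-\langle v_j,\tilde x\rangle=z_j+\langle v_j,h\rangle/\sqrt n$. We have $\mathbb E\psi(z+t)=t+O(t^2)$ and $\mathbb E\psi(z+t)^2=s+O(|t|)$. Hence, uniformly,
$$\mathbb EX=h+o(1),\qquad \operatorname{Cov}X=sn\sum_j\gamma_j\gamma_j^T+o(1),\qquad \mathbb EC^l\preceq\Delta-(2\delta-o(1))I .$$
The entries of $C^l$ have variance $O(1/n)$, so $\chi_0((\Delta-C^l)_l)=1$ with probability $1-o(1)$. On this event, the density of $y$ is at least $F_\Delta(y-X)/(1+2\varepsilon)$. We can therefore couple $y$, except with probability $2\varepsilon+o(1)$, to equal $h+e$ modulo $\Lambda$, where
$$e=X-h+N(0,\Delta)+\upsilon .$$
This error satisfies
$$\mathbb E\|e\|^2\le sn\operatorname{tr}M+(2d+1)\delta+o(1),\qquad \mathbb E\|e\|^4\le C_\delta+o(1).$$
No wrap-around occurs if $\|e\|<\Lambda/4$, which fails with probability at most $C_\delta\Lambda^{-4}+o(1)$. In every case $\|y-h\|^2\le d\Lambda^2$.

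For pilots with $\|h\|>\Lambda/4$, we instead have $\|y-h\|^2=O(\|h\|^4/\Lambda^2)$, with a constant depending only on $d$. Combining the two cases gives
$$nR(V)\le(1+O(\delta))\,n\Psi(V)+(2d+1)\delta+C_\delta\Lambda^{-2}+2\varepsilon d\Lambda^2+o(1).$$
Since $n\Psi=\Theta(1)$, choosing $\delta$, $\Lambda$ and $\varepsilon$ in turn makes the relative excess arbitrarily small. Letting these parameters vary sufficiently slowly with $n$ gives $R(V)\le(1+o(1))\Psi(V)$. ∎
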